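\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\var}{\mathbb V\mathrm{ar}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}

\begin{document}
\title{Vanishing and Uniformly Bounded Relative Error for the Distribution
Function of Sums of Dependent Log-Normals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct unbiased estimators of the distribution function and the density
of a sum of $d$ dependent log-normals whose relative error vanishes in the left
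tail for every positive definite covariance matrix. For general covariances,
Botev, Salomone and Mackinlay obtained a relative variance of
$\cO(\ln^{d+1}(1/\gamma))$ at a threshold $\gamma\downarrow0$. At the same order
of cost per replication we obtain $\cO(\ln^{-2k}(1/\gamma))$ for any prescribed
$k$. For a null set of covariance matrices the logarithm is replaced by an
iterated logarithm. The associated exact conditional sampler has acceptance
probability tending to one. We also give a guarantee that involves no limit:
once two convex programs have been solved, an exact conditional draw and an
unbiased estimate with relative variance at most one can be produced at an
expected cost that is polynomial in $d$ and independent of the threshold, the
mean and the covariance.
\end{abstract}

\noindent\textbf{Keywords} Log-normal distribution $\cdot$ Rare-event simulation
$\cdot$ Vanishing relative error $\cdot$ Dirichlet distribution $\cdot$ Perfect
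simulation

\section{Introduction}
A sum of log-normals (SLN) models a portfolio or the average underlying an Asian
option in the Black-Scholes model, as well as the power received over a shadowed
wireless channel \cite{GT,ABKT,BSM}. Losses and outages in these models are
governed by the cumulative distribution function (cdf)
\[
\ell(\gamma)=\P(X_1+\cdots+X_d\le\gamma),\qquad \ln X\sim\mathsf N(\nu,\Sigma),
\]
where $\Sigma$ is positive definite. We write $t=\ln(1/\gamma)$ and judge an
unbiased estimator $\hat\ell$ by its relative variance $\var(\hat\ell)/\ell^2$.

Asmussen et al.\ \cite{AJR} gave a logarithmically efficient estimator for iid
summands. For dependent summands, Gulisashvili and Tankov \cite{GT} shifted the
Gaussian mean and, under a nondegeneracy condition on $\Sigma$, obtained relative
variance $\cO(t^{\bar n})$, where $\bar n\le d$ counts the summands that matter
in the tail. Botev, Salomone and Mackinlay \cite[Theorem 2]{BSM} combined a shift
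with sequential truncation. Their estimator is much more accurate in experiments,
and their bound is $\cO(t^{d+1})$.

Stronger properties are known for special covariances. The relative error can be
made to vanish when one summand dominates, that is, when
$\Sigma_{11}<\Sigma_{1j}$ for all $j\ne1$; see \cite{ABKT} and
\cite[Theorem 1]{BSM}. This excludes even independent summands. Dinge\c{c} and
H\"ormann \cite{DH} obtain bounded relative error for exchangeable summands.
Recent proposals for general Gaussian rare events \cite{LRSS,WKT} use the
curvature of the event at its most likely point. Their error bounds depend on the
local geometry and are proved on an event on which the weights are well behaved.
Finally, Markov chain methods for log-concave densities \cite{LV,KV} apply to
this problem and run in polynomial time, but their draws are only approximate.

We improve Theorems 1 and 2 of \cite{BSM} in the following ways.

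\paragraph{Cdf estimator.} We give an estimator with vanishing relative error for
\emph{every} $\Sigma$, at a cost of $\cO(d^2)$ per replication
(Theorem~\ref{thm:vre}). Under the condition of \cite{GT} its relative variance
is $\cO(t^{-2})$, and explicit control variates reduce this to $\cO(t^{-2k})$ for
any $k$. A new change of measure is needed for this: with independent summands,
the relative variance of the estimator of \cite{BSM} grows at least like
$t^{(d-1)/2}$, however it is tuned (Proposition~\ref{prop:lower}).

\paragraph{Pdf estimator and exact simulation.} The same change of measure gives
an estimator of the probability density function (pdf) with vanishing relative
error, and an exact conditional sampler whose acceptance probability tends to
one. Neither needs a condition on $\Sigma$.

\paragraph{Guarantees in the pre-limit.} The authors of \cite{BSM} warn that
asymptotic efficiency may say little at a given $\gamma$, and they recommend
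their exact sampler only for moderate $d$. Theorem~\ref{thm:uniform} addresses
both points. It gives exact conditional draws, and unbiased estimates with
relative variance at most one, for all $(\gamma,\nu,\Sigma)$ at an expected cost
bounded by a fixed polynomial in $d$. The degree of this polynomial is large, so
this is a complexity result rather than a practical recipe.

\medskip
Section~\ref{sec:cdf} describes the change of measure and its behavior in the
tail. Section~\ref{sec:uniform} gives the uniform guarantee. The longer proofs
are collected in the appendix.

\section{Dirichlet Estimators of the Distribution and Density}\label{sec:cdf}
Put $b=\nu+t\one$ and $Y=\ln X+t\one\sim\mathsf N(b,\Sigma)$. For a nonempty
$I\subseteq\{1,\ldots,d\}$ with complement $J$, define the closed convex set
\[
\cC_I=\Big\{y\in\R^I:\sum_{i\in I}e^{y_i}\le1\Big\}.
\]
Then $\ell=\P(Y\in\cC)$, where $\cC=\cC_{\{1,\ldots,d\}}$. For
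$a\in(0,\infty)^I$ and $\lambda=\sum_ia_i$, Dirichlet's integral gives
\[
\Lambda(a):=\ln\int_{\cC_I}e^{a^\top y}\,dy
=\sum_{i\in I}\ln\Gamma(a_i)-\ln\Gamma(1+\lambda).
\]
Thus $p_a(y)=e^{a^\top y-\Lambda(a)}\I\{y\in\cC_I\}$ is a density. It is the law
of $\big(\ln[G_i/(G_0+\sum_{j\in I}G_j)]\big)_{i\in I}$ for independent
$G_i\sim\mathsf{Gamma}(a_i,1)$ and $G_0\sim\mathsf{Exp}(1)$. Its mean and
covariance are\footnote{Here $\psi=\Gamma'/\Gamma$. We use that $\psi$ is
increasing, $\psi(1)>-1$, $\psi(1+x)=\psi(x)+1/x$, $\ln x-1/x<\psi(x)<\ln x$,
and $\psi^{(j)}(x)=\cO(x^{-j})$ as $x\to\infty$ for $j\ge1$. The
$\mathsf N(0,\Sigma)$ density is written $\phi_\Sigma$.}
\[
\nabla\Lambda(a)=\big(\psi(a_i)-\psi(1+\lambda)\big)_{i\in I},\qquad
K=\operatorname{diag}(\psi'(a_i))-\psi'(1+\lambda)\one\one^\top .
\]
Extend $a$ by zeros on $J$ and put $m=b-\Sigma a$. Completing the square shows
that
\begin{equation}\label{identity}
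\phi_{\Sigma_{II}}(y-b_I)\,\I\{y\in\cC_I\}
=e^{F(a)}\phi_{\Sigma_{II}}(y-m_I)\,p_a(y),\qquad
F(a)=\tfrac12a^\top\Sigma a-a^\top b+\Lambda(a).
\end{equation}
We take $a$ to be the solution of
\begin{equation}\label{program}
\min\{F(a):a\in(0,\infty)^I\}.
\end{equation}
The solution exists and is unique. Indeed, $\Lambda$ is convex, so $F$ is
strongly convex, and $F\to\infty$ when $a$ stays bounded and some
$a_i\downarrow0$. The stationarity condition is
\begin{equation}\label{stationary}
m_i=\psi(a_i)-\psi(1+\lambda),\qquad i\in I.
\end{equation}
It says that the two densities on the right of \eqref{identity} have the same
mean. Both of our theorems rest on this fact.

Let $\P_a$ be the measure under which $Y_I\sim p_a$ and $Y_J$ has its original
Gaussian conditional law given $Y_I$. With
$\mathrm A=\Sigma_{JI}\Sigma_{II}^{-1}$, this means that
\begin{equation}\label{regress}
Y_J=m_J+\mathrm A(Y_I-m_I)+\zeta,\qquad
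\zeta\sim\mathsf N(0,\Sigma_{JJ}-\mathrm A\Sigma_{IJ})\text{ independent of }Y_I.
\end{equation}
Since $Y\in\cC$ implies $Y_I\in\cC_I$, identity \eqref{identity} gives the
unbiased estimator
\begin{equation}\label{est}
\hat\ell=B\,e^{-Q}\,\I\{Y\in\cC\},\qquad Y\sim\P_a,
\end{equation}
where
\[
B=e^{F(a)}\det(2\pi\Sigma_{II})^{-1/2},\qquad
Q=\tfrac12(Y_I-m_I)^\top\Sigma_{II}^{-1}(Y_I-m_I).
\]
To choose $I$, we first solve \eqref{program} with all $d$ indices and call the
solution $a^\circ$. We then put
\begin{equation}\label{select}
I=\big\{i:a_i^\circ\ge\min(1,\max\nolimits_ja_j^\circ)\big\}
\end{equation}
and solve \eqref{program} again on this set.

The cumulants of $Y_I$ are derivatives of $\Lambda$, so each $\E_aQ^j$ is an
explicit polynomial in polygamma values. For $k\ge1$ we may therefore also use the
unbiased estimator
\begin{equation}\label{estk}
\hat\ell_k=\hat\ell-B\sum_{j=1}^{k-1}\frac{(-1)^j}{j!}\big(Q^j-\E_aQ^j\big),
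\qquad \hat\ell_1=\hat\ell .
\end{equation}
One replication takes $\cO(d^2+k)$ operations.\footnote{An operation is a step of
exact real arithmetic, a comparison, an evaluation of an elementary function, or
a uniform, normal or gamma draw. The set-up consists of solving the two programs
\eqref{program}, which we treat as exact, and computing the resulting constants
and matrix factors. Like the optimization in \cite{BSM}, it is done once. It is
not included in any operation count below.}

The closest earlier proposal is that of Ben Rached et al.\ \cite{BHRT}. They
replace iid standard log-normals by iid gamma variables, choose the shape by
minimizing a bound on the weight, and assess the gain numerically. Minimizing the
largest weight is also the principle of minimax tilting \cite{Botev}. The
program \eqref{program} is the analogue, for an indicator payoff, of the optimal
damping rule in Fourier pricing \cite{Bayer}.

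\subsection{Efficiency in the Left Tail}
The rate of convergence depends on an integer $r(\Sigma)\le d$, which we call the
depth. Let $v$ minimize $\frac12v^\top\Sigma v-\one^\top v$ over $v\ge0$. It is
characterized by $v\ge 0$, $\Sigma v\ge\one$, and $(\Sigma v)_i=1$ whenever
$v_i>0$. Split the indices into active, tied and inactive ones:
\[
\cA=\{i:v_i>0\}\neq\emptyset,\qquad \cT=\{i:v_i=0,\ (\Sigma v)_i=1\},\qquad
\cN=\{i:(\Sigma v)_i>1\}.
\]
If $\cT=\emptyset$, set $r(\Sigma)=1$ and $I^*(\Sigma)=\cA$. Otherwise set
\[
\Sigma'=\Sigma_{\cT\cT}-\Sigma_{\cT\cA}\Sigma_{\cA\cA}^{-1}\Sigma_{\cA\cT},\qquad
r(\Sigma)=1+r(\Sigma'),\qquad I^*(\Sigma)=\cA\cup I^*(\Sigma').
\]
The algorithm never computes $r$ or $I^*$. We write $\ln_j$ for the $j$-fold
iterated logarithm, so that $\ln_0$ is the identity and $\ln_1=\ln$.

\begin{thm}[Vanishing Relative Error for Every Covariance]\label{thm:vre}
Fix any $\nu$, any positive definite $\Sigma$ and any $k\ge1$. Let $r=r(\Sigma)$
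and $\omega=\ln_r(1/\gamma)$. As $\gamma\downarrow0$,
\[
\frac{\var_a(\hat\ell_k)}{\ell^2}=\cO(\omega^{-2k})\qquad\text{and}\qquad
\frac{\ell}{B}=1-\cO(\omega^{-1}).
\]
\end{thm}

The condition $r=1$ is Assumption $(\mathcal A)$ of \cite{GT}. It holds for
almost every $\Sigma$, because a tie forces one of the finitely many equations
$\Sigma_{i\cA}\Sigma_{\cA\cA}^{-1}\one=1$, $i\notin\cA$. The setting of
\cite[Theorem 1]{BSM} is the special case $r=1$, $|I^*|=1$, in which we claim no
gain.

Ties do occur in applications. For Black-Scholes prices at dates
$0<s_1<\cdots<s_d$ we have $\Sigma_{ij}=\sigma^2\min(s_i,s_j)$. Here $\cA=\{1\}$,
every other index is tied, and $\Sigma'$ is again of the same form. Hence $r=d$.
For $d\ge2$ the tail expansion of \cite{GT}, which is used in the proof of
\cite[Theorem 2]{BSM}, does not cover this matrix. Theorem~\ref{thm:vre} does,
although its rate is then very slow. This is one reason for
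Section~\ref{sec:uniform}.

The proof of Theorem~\ref{thm:vre} also gives a bound that can be evaluated
before any simulation. Define
\[
\kappa=-\max_{j\in J}m_j-\ln\big(d(1+\lambda)\big),\qquad
\Delta=\tfrac12\operatorname{tr}(\Sigma_{II}^{-1}K)+e^{-\kappa/2}
+\frac4{\kappa^2}\sum_{j\in J}\var_a(Y_j).
\]
The variances are explicit by \eqref{regress}. If $J=\emptyset$ we omit the last
two terms, and if $\kappa\le0$ we set $\Delta=\infty$.

\begin{lem}[Computable Error Bound]\label{lem:cert}
For all $(\gamma,\nu,\Sigma)$ we have $(1-\Delta)B\le\ell\le B$. If $\Delta<1$,
then $\var_a(\hat\ell)/\ell^2\le\Delta/(1-\Delta)$. For fixed $(\nu,\Sigma)$,
$\Delta=\cO(\omega^{-1})$ as $\gamma\downarrow0$.
\end{lem}

\subsection{Comparison with Sequential Truncation}
Let $\mathrm L$ be the Cholesky factor of $\Sigma$. Under the measure $\P_\mu$ of
\cite{BSM}, each $Y_j$ is drawn in turn from a normal law with variance
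$\mathrm L_{jj}^2$, truncated to $(-\infty,\ln(1-\sum_{i<j}e^{Y_i}))$. Its
location depends on the earlier coordinates and on a tuning vector $\mu\in\R^d$.
Let $\hat\ell_{\mathrm{seq}}$ be the resulting likelihood ratio estimator.

\begin{prop}[Unbounded Relative Error of Sequential Truncation]\label{prop:lower}
Let $d\ge2$ and let all entries of $\Sigma^{-1}\one$ be positive, as they are for
independent summands. There is $c>0$ such that, for all small $\gamma$,
\[
\inf_{\mu\in\R^d}\E_\mu\hat\ell_{\mathrm{seq}}^2\big/\ell^2\ge c\,t^{(d-1)/2}.
\]
\end{prop}

For these matrices $r=1$, so the relative variance of \eqref{est} is
$\cO(t^{-2})$.

\subsection{Density Estimator and Perfect Simulation}
Following the push-out argument of \cite{BSM}, we differentiate
$\ell=\int_\cC\phi_\Sigma(y-b)\,dy$ in $\gamma$ under the integral sign. This
shows that
\[
\hat f=\hat\ell\;\one^\top\Sigma^{-1}(b-Y)/\gamma,\qquad Y\sim\P_a,
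\]
is unbiased for the pdf $f(\gamma)$. For exact simulation, draw $Y\sim\P_a$ and
accept it with probability $\hat\ell/B\le1$. By \eqref{identity}, an accepted
$X=\gamma e^Y$ has the conditional law given $X_1+\cdots+X_d\le\gamma$.

\begin{cor}[Density and Conditional Law]
For every $\nu$ and $\Sigma$, as $\gamma\downarrow0$, we have
$\var_a(\hat f)/f^2=\cO(\omega^{-2})$, and the acceptance probability is
$1-\cO(\omega^{-1})$.
\end{cor}
\begin{proof}
The acceptance probability is $\ell/B$. Put $\xi=\one^\top\Sigma^{-1}(Y-m)$.
Since $b=m+\Sigma a$,
\[
\frac{\gamma\hat f}{B\lambda}-1=\Big(\frac{\hat\ell}B-1\Big)
-\frac{\hat\ell}B\,\frac\xi\lambda .
\]
The proof of Theorem~\ref{thm:vre} shows that
$\E_a(\hat\ell/B-1)^2=\cO(\omega^{-2})$, $\E_a\xi^2=\cO(1)$ and
$1/\lambda=\cO(\omega^{-1})$. So the left side has second moment
$\cO(\omega^{-2})$, which gives the claim.
\end{proof}

\section{Accuracy Uniformly in All Parameters}\label{sec:uniform}
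The constants in Theorem~\ref{thm:vre} depend on $d$, $\nu$ and $\Sigma$. The
next result has no such constants.

\begin{thm}[Uniformly Bounded Relative Error at Polynomial Cost]\label{thm:uniform}
There are a polynomial $P$ and two algorithms such that the following holds for
every $d\ge1$, $\gamma>0$, $\nu\in\R^d$ and positive definite $\Sigma$. After the
set-up of Section~\ref{sec:cdf}, each algorithm uses at most $P(d)$ operations in
expectation, and
\begin{enumerate}
\item the first returns an exact draw of $X$ given $X_1+\cdots+X_d\le\gamma$;
\item the second returns $\tilde\ell\ge0$ with $\E\tilde\ell=\ell$ and
$\var(\tilde\ell)\le\ell^2$.
\end{enumerate}
For fixed $(\nu,\Sigma)$ and all small $\gamma$, both use $\cO(d^2)$ expected
operations, and $\var(\tilde\ell)/\ell^2=\cO(\omega^{-2})$.
\end{thm}

When $\Delta\le1/2$ we use the methods of Section~\ref{sec:cdf}. Otherwise we
change variables so that the parameters disappear from the geometry of the
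problem. For the rest of this section, $a,\lambda,m,K,B$ refer to \eqref{program}
with all $d$ indices. Put $\eta=\sum_ia_i\ln(a_i/\lambda)$. Let
$W(y)=\eta-a^\top y$ on $\cC$, and $W=\infty$ off $\cC$. With
$H=K^{-1}+\Sigma^{-1}$, define
\[
V(x)=W(y)+\tfrac12(y-m)^\top\Sigma^{-1}(y-m),\qquad y=m+H^{-1/2}x.
\]
By \eqref{identity}, the conditional law in the variable $x$ has density
proportional to $e^{-V}$, and
\begin{equation}\label{reduction}
\ell=B\,e^{\eta-\Lambda(a)}(\det H)^{-1/2}\int_{\R^d}e^{-V(x)}\,dx .
\end{equation}
Set
\[
M=2d+20,\qquad U(x)=\max\{0,\|x\|/2-M\}.
\]
Call a lower semicontinuous convex function $V:\R^d\to[0,\infty]$
\emph{admissible} if
\begin{enumerate}
\item[(a)] $V\ge U$ everywhere, and $V\le M$ on the closed unit ball;
\item[(b)] given $x$, in $\cO(d^2)$ operations we can compute $V(x)$ and a
subgradient if $V(x)<\infty$, and a hyperplane separating $x$ from $\{V<\infty\}$
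otherwise.
\end{enumerate}

\begin{lem}[Parameter-Free Geometry]\label{lem:round}
The function $V$ in \eqref{reduction} is admissible for all $(\gamma,\nu,\Sigma)$.
\end{lem}

\begin{lem}[Exact Sampling]\label{lem:exact}
If $V$ is admissible, an exact draw from the density proportional to $e^{-V}$
takes an expected number of operations bounded by a fixed polynomial in $d$.
\end{lem}

Lemma~\ref{lem:round} is the step specific to log-normal sums. The proof of
Lemma~\ref{lem:exact} combines known devices: the lattice walk of Applegate and
Kannan \cite{AK}, a Lipschitz extension as in \cite{BST}, and the method of
G\"obel et al.\ \cite{GLMP} for making a rapidly mixing finite chain exact. The
estimator $\tilde\ell$ is then a telescoping product, as in volume computation
\cite{DFK}.

\section{Conclusions}
Drawing the relevant summands from a Dirichlet law, and the others from their
original conditional law, gives vanishing relative error in the left tail of the
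SLN distribution for every covariance matrix. The convex program that selects the
Dirichlet parameters also standardizes the conditional law. This leads to exact
simulation and unbiased estimation at a cost that depends only on the dimension.

We have not run numerical experiments, and we have not treated the right tail. The
main question left open is whether the uniform guarantee of
Theorem~\ref{thm:uniform} can be had at a practical cost.

\appendix
\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm:vre} and Lemma~\ref{lem:cert}}
We first show that each Dirichlet parameter tends either to infinity or to zero.
A similar hierarchy of quadratic programs and iterated logarithms was found by
Laub et al.\ \cite{Laub} for the saddlepoint of the SLN Laplace transform.

\begin{lem}[Dichotomy]\label{lem:dich}
Fix $\Sigma$ and a set $I\supseteq I^*=I^*(\Sigma)$, and let $r=r(\Sigma)$.
Consider a family of triples $(\tau,a,x)$ with $\tau\to\infty$ and
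\begin{equation}\label{system}
\Sigma a+x=\tau\one+\cO(1),
\end{equation}
where $a_i>0$ and $x_i=\psi(a_i)$ for $i\in I$, and $a_i=0$ for $i\notin I$. Then
there is $c>0$ such that, eventually,
\[
a_i\ge c\ln_{r-1}\tau\quad(i\in I^*),\qquad
x_j\le-c\ln_{r-1}\tau\quad(j\notin I^*).
\]
Moreover, $a/\tau\to v$.
\end{lem}
\begin{proof}
Multiply \eqref{system} by $a^\top$ and use $s\psi(s)\ge-1-s$. This gives
$a^\top\Sigma a\le(\tau+\cO(1))\one^\top a+d$, so $a=\cO(\tau)$.

Let $u$ be a limit point of $a/\tau$. For $i\in I$ we have
$x_i\le\ln a_i\le\ln\tau+\cO(1)$, so $(\Sigma u)_i\ge1$. If $u_i>0$, then
$x_i=\ln\tau+\cO(1)$, so $(\Sigma u)_i=1$. Hence $u$ minimizes
$\frac12u^\top\Sigma u-\one^\top u$ among nonnegative vectors supported in $I$.
Since $v$ is supported in $\cA\subseteq I$, we get $u=v$. Thus $a/\tau\to v$.

For $i\in\cA$ it follows that $a_i/\tau\to v_i>0$ and $x_i=\ln\tau+\cO(1)$. For
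$j\in\cN$ it follows that $x_j/\tau\to1-(\Sigma v)_j<0$, and hence $a_j\to0$.
This proves the claim on $\cA\cup\cN$, which is all that is needed if $r=1$.

If $r>1$, the rows of \eqref{system} in $\cA$ and in $\cT$ now read
\begin{align*}
\Sigma_{\cA\cA}a_\cA+\Sigma_{\cA\cT}a_\cT&=(\tau-\ln\tau)\one+\cO(1),\\
\Sigma_{\cT\cA}a_\cA+\Sigma_{\cT\cT}a_\cT+x_\cT&=\tau\one+\cO(1).
\end{align*}
We have $\Sigma_{\cT\cA}\Sigma_{\cA\cA}^{-1}\one=\Sigma_{\cT\cA}v_\cA=\one$.
Eliminating $a_\cA$ therefore gives
\[
\Sigma'a_\cT+x_\cT=(\ln\tau)\one+\cO(1).
\]
This is \eqref{system} for the matrix $\Sigma'$, the set
$I\cap\cT\supseteq I^*(\Sigma')$ and the parameter $\ln\tau$. Induction on $r$
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vre} and Lemma~\ref{lem:cert}]
\emph{Bounds at fixed $\gamma$.} If $J=\emptyset$, then $\P_a(Y\notin\cC)=0$, and
all terms involving $\kappa$ below are absent. Otherwise suppose $\kappa>0$ and
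put $u=e^{-\kappa/2}/(1+\lambda)$. The sum $S_I=\sum_{i\in I}e^{Y_i}$ has the
$\mathsf{Beta}(\lambda,1)$ law, so
\[
\P_a(S_I>1-u)=1-(1-u)^\lambda\le(1+\lambda)u=e^{-\kappa/2}.
\]
If $Y_j-m_j\le\kappa/2$ for all $j\in J$, then $\sum_{j\in J}e^{Y_j}\le u$ by the
definition of $\kappa$. Markov's inequality thus gives, for every $k\ge1$,
\begin{equation}\label{miss}
\P_a(Y\notin\cC)\le e^{-\kappa/2}+(2/\kappa)^{2k}\sum_{j\in J}\E_a(Y_j-m_j)^{2k}.
\end{equation}
By \eqref{stationary} and \eqref{regress}, $\E_aY=m$ and
$\E_aQ=\frac12\operatorname{tr}(\Sigma_{II}^{-1}K)$. Also
$0\le1-\hat\ell/B\le Q+\I\{Y\notin\cC\}$. Taking expectations and using
\eqref{miss} with $k=1$ gives $(1-\Delta)B\le\ell\le B$. The variance bound in
Lemma~\ref{lem:cert} follows from $\E_a\hat\ell^2\le B\ell$.

\emph{The selected set.} Fix any $I\supseteq I^*$ and let $a$ solve
\eqref{program} on $I$. Put
\[
x=m+\psi(1+\lambda)\one,\qquad\tau=t+\psi(1+\lambda)\ge t-1.
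\]
Then $\Sigma a+x=\nu+\tau\one$, and $x_i=\psi(a_i)$ on $I$ by \eqref{stationary}.
So Lemma~\ref{lem:dich} applies as $\gamma\downarrow0$.

With all indices, it gives $a_i^\circ\to\infty$ on $I^*$ and $a_j^\circ\to0$ off
$I^*$. Hence \eqref{select} returns $I^*$ for small $\gamma$. Now apply the lemma
with $I=I^*$. Eventually $\ln_{r-1}\tau\ge\omega/2$, and
$\kappa=-\max_{j\in J}x_j+\cO(1)$ because $0<\ln(1+\lambda)-\psi(1+\lambda)<1$.
Therefore, for some $c>0$ and all small $\gamma$,
\begin{equation}\label{large}
\lambda\ge\min_{i\in I}a_i\ge c\,\omega,\qquad\kappa\ge c\,\omega .
\end{equation}

\emph{Moments.} For $i\in I$ and $j\ge2$, the $j$th cumulant of $Y_i$ is
\[
\psi^{(j-1)}(a_i)-\psi^{(j-1)}(1+\lambda)=\cO(\omega^{1-j})=\cO(\omega^{-j/2}).
\]
The central moment of order $2p$ is a sum of products of such cumulants whose
orders add up to $2p$. Hence it is $\cO(\omega^{-p})$, and so
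$\E_aQ^p=\cO(\omega^{-p})$ for every integer $p\ge1$. By \eqref{regress}, every
moment of $Y-m$ stays bounded. Then \eqref{miss} and \eqref{large} give
$\P_a(Y\notin\cC)=\cO(\omega^{-2k})$ for every $k$. The same estimates give
$\Delta=\cO(\omega^{-1})$, and thus $\ell/B=1-\cO(\omega^{-1})$.

Finally, $\hat\ell_k/B$ differs by a constant from
\[
e^{-Q}\I\{Y\in\cC\}-\sum_{j=0}^{k-1}\frac{(-Q)^j}{j!}.
\]
Since $Q\ge0$, Taylor's theorem bounds the absolute value of this variable by
$Q^k/k!+\I\{Y\notin\cC\}$. Its second moment is therefore at most
$2\E_aQ^{2k}+2\P_a(Y\notin\cC)=\cO(\omega^{-2k})$. As $B/\ell\to1$, the theorem
follows.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
Here $v=\Sigma^{-1}\one$, $r=1$, and $I^*$ contains every index. Since
$a/\tau\to v$, equation \eqref{stationary} gives $m_i\to\ln w_i$, where
$w=v/\one^\top v$. Also $\E_a\|Y-m\|^2=\cO(1/t)$. So for a large constant $c_1$
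the event
\[
\mathcal E=\{|Y_i-m_i|\le c_1t^{-1/2}\text{ for all }i<d\}
\]
has $\P_a(\mathcal E)\ge3/4$. For small $\gamma$ it follows that
\[
\P(\mathcal E,\,Y\in\cC)=\E_a[\hat\ell\,\I_{\mathcal E}]\ge\ell-B/4\ge\ell/2 .
\]
Consider a normal law with variance $\sigma^2$, truncated to $(-\infty,\alpha)$.
Its density on $(-\infty,\alpha-\delta]$ is at most $\max(1/\sigma,1/\delta)$,
whatever its location. Indeed, if the location is at most $\alpha$, the
normalizing constant is at least $1/2$. Otherwise the density is increasing, and
its integral over $(\alpha-\delta,\alpha)$ is at most one.

On $\mathcal E$, for $j<d$, the distance from $Y_j$ to its truncation point tends
uniformly to $\ln((w_j+\cdots+w_d)/w_j)>0$. Hence the $\P_\mu$-density of
$(Y_1,\ldots,Y_{d-1})$ is bounded on $\mathcal E$, and
$\P_\mu(\mathcal E)=\cO(t^{-(d-1)/2})$ uniformly in $\mu$. The Cauchy-Schwarz
inequality now gives
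\[
\ell^2/4\le\big(\E_\mu[\hat\ell_{\mathrm{seq}}\I_{\mathcal E}]\big)^2
\le\P_\mu(\mathcal E)\,\E_\mu\hat\ell_{\mathrm{seq}}^2. \qedhere
\]
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:round}}
\begin{proof}
The function $V$ is a convex quadratic restricted to a closed convex set. Property
(b) holds with the gradient of this quadratic on that set, and the gradient of
$\sum_ie^{y_i}$ outside it.

For (a), write $u=y-m$, $|u|_K^2=u^\top K^{-1}u$ and
$|u|_\Sigma^2=u^\top\Sigma^{-1}u$. Then $\|x\|^2=|u|_K^2+|u|_\Sigma^2$. Let
$Y\sim p_a\propto e^{-W}$, which has mean $m$ and covariance $K$. On $\cC$,
Jensen's inequality gives
\[
-W(y)/\lambda=\sum_i\frac{a_i}\lambda\ln\frac{e^{y_i}}{a_i/\lambda}
\le\ln\sum_ie^{y_i}\le0,
\]
so $W\ge0$. By \eqref{stationary},
\[
W(m)=\sum_ia_i\big(\ln a_i-\psi(a_i)\big)
+\lambda\big(\psi(1+\lambda)-\ln\lambda\big)\le d+1 .
\]

\emph{Upper bound.} Let $\{y:\theta^\top y\le s\}$ be a half-space containing
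$\cC$. The variable $\xi=s-\theta^\top Y$ is nonnegative and has a log-concave
density. Every such variable satisfies $\E\xi^2\le2(\E\xi)^2$ \cite{KPB}. Hence
$s\ge\theta^\top m+(\theta^\top K\theta)^{1/2}$, so the half-space contains the
ellipsoid $\{m+u:|u|_K\le1\}$. It follows that $\cC$ contains this ellipsoid.

On the ellipsoid $W$ is affine and nonnegative, so
$W(m+u)=2W(m)-W(m-u)\le2d+2$. Thus $V(x)\le2d+5/2\le M$ for $\|x\|\le1$.

\emph{Lower bound.} Fix $y=m+u\in\cC$, and put $w=W(y)$,
$\varepsilon=1/(d+1+w)$ and $Y'=(1-\varepsilon)Y+\varepsilon y$. Then $Y'\in\cC$
and $W(Y')\le W(Y)+\varepsilon w$. So the density of $Y'$ is at most
\[
(1-\varepsilon)^{-d}e^{\varepsilon w}p_a\le e^{d/(d+w)}e^{w/(d+w)}p_a=e\,p_a .
\]
Choose $\theta$ with $\theta^\top K\theta=1$ and $\theta^\top u=|u|_K$. Then
\[
\varepsilon^2|u|_K^2=\big(\E\,\theta^\top(Y'-m)\big)^2
\le\E\big(\theta^\top(Y'-m)\big)^2\le e\,\theta^\top K\theta<4 .
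\]
Hence $W(y)\ge|u|_K/2-d-1$. Adding $|u|_\Sigma^2/2\ge|u|_\Sigma/2-1/8$ gives
$V(x)\ge\|x\|/2-d-2$. Together with $V\ge0$, this proves $V\ge U$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:exact}}
We use three published results.
\begin{itemize}
\item[(E)] Suppose a convex body contains the unit ball and lies in the ball of
radius $R$, and a convex function on it is bounded in absolute value by $R'$,
where $R,R'\ge2$. Given separating hyperplanes and subgradients, the ellipsoid
method deterministically finds a feasible point whose value is within $1$ of the
minimum. It uses $\cO(d^2\ln(RR'))$ iterations, each with one oracle call and
$\cO(d^2)$ operations \cite[Theorem 2.4]{Bubeck}.
\item[(I)] Let $\varphi$ be continuous and log-concave on a convex body of
diameter $D$. Split the body into two parts by a polyhedral surface. Then the
surface integral of $\varphi$ is at least $2/D$ times the smaller of its integrals
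over the two parts. This is the limiting form of \cite[Theorem 2.6]{LS}.
\item[(M)] Consider a finite reversible chain with holding probabilities at least
$1/2$, stationary law $\pi$ and conductance $\chi$. From any starting state, its
law $\mu$ after $T$ steps satisfies
$|\mu_z/\pi_z-1|\le(1-\chi^2/2)^T/\min\pi$ for all states $z$ \cite{SJ}.
\end{itemize}

\begin{proof}
Note that $M\ge22$. Put $Z=\int e^{-V}$ and $\rho=1+1/M$, so that $\rho^d\le e$.
Let $\beta_d\ge M^{-d}$ be the volume of the unit ball. By (a),
$Z\ge e^{-M}\beta_d$. Divide the cube $\cD=[-M^3,M^3]^d$ into
$n=(2M^8)^d\le e^{M^2}$ cells of side $h=M^{-5}$, and put $\delta=1/n$.

\emph{Step 1: a Lipschitz minorant.} Define
\[
\tilde V(x)=\min_y\{V(y)+M^4\|x-y\|\}.
\]
This function is convex and $M^4$-Lipschitz, and $0\le\tilde V\le V$. Taking
$y=0$ shows that $\tilde V\le M^8$ on $\cD$. So for $x\in\cD$ the minimum may be
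taken over $\{V\le M^8\}$. This body contains the unit ball and lies in the ball of
radius $M^9$, and the objective is at most $M^{14}$ on it. By (E), we can compute
in polynomial time a deterministic value $G(x)\in[\tilde V(x),\tilde V(x)+1]$.

Let $y$ attain the minimum for $x$. If $\|x-y\|>1/M$, then $\tilde V(x)\ge M^3$.
Otherwise write $x/\rho=y/\rho+(1-1/\rho)M(x-y)$. Convexity and (a) then give
$V(x/\rho)\le V(y)+1\le\tilde V(x)+1$. Hence
\begin{equation}\label{mass}
\int_\cD e^{-\tilde V}\le e\rho^dZ+(2M^3)^de^{-M^3}\le(e^2+1)Z .
\end{equation}

\emph{Step 2: an envelope.} On the cell with center $z$, let $g$ equal
$g_z=e^{2-G(z)}$. Let $g=0$ off $\cD$. The function $\tilde V$ varies by at most
$M^4h\sqrt d\le1$ on a cell. Therefore
\begin{equation}\label{sandwich}
e^{-\tilde V(x)}\le g_z\le e^3e^{-\tilde V(x)}\qquad
\text{for $x$ in the closed cell with center $z$.}
\end{equation}
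Put $g_\infty(x)=\exp(M-M^3/4-\|x\|/4)$ on $\R^d$. For $\|x\|\ge M^3$ we have
$g_\infty\ge e^{-U}\ge e^{-V}$. Moreover,
\begin{equation}\label{tail}
\int g_\infty=e^{M-M^3/4}4^dd!\,\beta_d\le e^{M^2+2M-M^3/4}Z\le\delta Z/2 .
\end{equation}
So $g+g_\infty\ge e^{-V}$ everywhere, and $Z\le\int(g+g_\infty)\le170Z$ by
\eqref{mass}--\eqref{tail}. Rejection sampling from this envelope needs at most
$170$ proposals on average.

To make a proposal, choose a label from the law $q$ that gives weight $h^dg_z$ to
the cell $z$ and weight $\int g_\infty$ to an extra label $\infty$. For a cell,
draw a uniform point in it. For $\infty$, draw a uniform direction and a gamma
radius with shape $d$ and scale $4$. It remains to sample $q$ exactly. Note that
$q_\infty\le\delta/2$.

\emph{Step 3: a chain on the cells.} Let $\pi_z\propto g_z$. From $z$, propose each
cell $z'$ sharing a face with it with probability $1/(4d)$, and accept with
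probability $\min(1,g_{z'}/g_z)$. Otherwise stay at $z$. This chain is reversible
for $\pi$ and holds with probability at least $1/2$.

Let $S$ be a set of cells. The cube has diameter at most $M^4$. Applying (I) to
$e^{-\tilde V}$ and using \eqref{sandwich} gives
\[
h^{d-1}\sum_{\substack{z\in S,\ z'\notin S\\ \text{adjacent}}}\min(g_z,g_{z'})
\ge\frac{2h^d}{e^3M^4}\min\Big\{\sum_{z\in S}g_z,\sum_{z\notin S}g_z\Big\}.
\]
Thus $\chi\ge h/(2e^3dM^4)\ge M^{-11}$. Also $\min\pi\ge e^{-M^8-1}/n$. By (M),
the law $\mu$ after $T=M^{31}$ steps from a fixed cell satisfies
$\mu_z\le(1+\delta/2)\pi_z$. Consequently
\[
(1-\delta)\mu_z\le(1-\delta/2)\pi_z\le(1-q_\infty)\pi_z=q_z .
\]

\emph{Step 4: removing the error.} With $\mu_\infty=0$, the last display shows that
$q'=(q-(1-\delta)\mu)/\delta$ is a probability vector. With probability
$1-\delta$, run the chain for $T$ steps and return its state. With probability
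$\delta$, compute every $g_z$, compute $\mu$ by $T$ sparse matrix-vector products,
and return a draw from $q'$. The output has law exactly $q$. The first branch has
polynomial cost. The second costs $n$ times a polynomial and is taken with
probability $1/n$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:uniform}}
\begin{proof}
If $\Delta\le1/2$, take $\tilde\ell=\hat\ell$ and the sampler of
Section~\ref{sec:cdf}. By Lemma~\ref{lem:cert}, the relative variance is at most
one and the acceptance probability is at least $1/2$. For fixed $(\nu,\Sigma)$
this case occurs for all small $\gamma$. With Theorem~\ref{thm:vre}, this proves
the last assertion.

Now let $\Delta>1/2$. Part 1 follows from Lemmas~\ref{lem:round} and
\ref{lem:exact}. For part 2, keep the notation of the previous proof, put $N=M^2$,
and define
\[
V_j(x)=\max\{U(x),\,V(\rho^{-j}x)-j\}\quad(0\le j\le N),\qquad V_{N+1}=U,\qquad
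Z_j=\int e^{-V_j}.
\]
Convexity and $V(0)\le M$ give $V(x/\rho)\le V(x)+1$. Hence
$V=V_0\ge V_1\ge\cdots\ge V_{N+1}=U$, and every $V_j$ is admissible.

We claim that $Z_{j+1}\le e^2Z_j$ for all $j\le N$. For $j<N$ we have
$V_{j+1}(\rho x)\ge V_j(x)-1$, so $Z_{j+1}\le e\rho^dZ_j\le e^2Z_j$. For $j=N$,
note that $\rho^N\ge2^M\ge M^3$ and $N\ge M$. Thus $V_N=U$ on $\{\|x\|\le M^3\}$,
and \eqref{tail} gives $Z_{N+1}\le Z_N+\int g_\infty\le2Z_N$. The last integral is
explicit:
\[
Z_{N+1}=\int_0^\infty e^{-s}\beta_d\big(2(M+s)\big)^d\,ds
=2^d\beta_d\sum_{i=0}^d\binom di\,i!\,M^{d-i}.
\]
For each $j=0,\ldots,N$, use Lemma~\ref{lem:exact} to make $n'=11(N+1)$ draws from
$e^{-V_{j+1}}/Z_{j+1}$, all independent. Let $R_j$ be the average of
$e^{V_{j+1}-V_j}$ over these draws. Each term lies in $[0,1]$ and has mean
$Z_j/Z_{j+1}\ge e^{-2}$. Hence $\E R_j^2\le(1+e^2/n')(\E R_j)^2$. The product
$\tilde Z=Z_{N+1}\prod_{j=0}^NR_j$ therefore satisfies $\E\tilde Z=Z$ and
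\[
\E\tilde Z^2/Z^2\le(1+e^2/n')^{N+1}\le\exp(e^2/11)<2 .
\]
Substituting $\tilde Z$ for the integral in \eqref{reduction} gives $\tilde\ell$.
It uses $11(N+1)^2$ exact draws, so its expected cost is polynomial in $d$.
\end{proof}

\end{document}
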